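# A projection-based splitting method for structured variational inequalities under a one-sided Lipschitz condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study structured variational inequalities whose block operators are monotone on the whole space and satisfy only a one-sided Lipschitz bound, normalized to one. Let $n$ be the total dimension. Let $\kappa\ge1$ be the ratio between a known bound on the initial distance to a primal–dual solution and the target residual. We give a randomized splitting method, with one projection and one linear solve per block and step, that needs $O(\kappa\log(2n\kappa))$ expected rounds of simultaneous operator evaluations. No Lipschitz constant enters this bound. For large $n$ and $\kappa\le n^{1/15}$, every method with polynomially many evaluations per round needs $\Omega(\kappa\log n)$ rounds. For deterministic methods of this kind, the optimal number of rounds at $\kappa=4$ is $n^{1/3}$, up to logarithmic factors.

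*Mathematics Subject Classification.* 65K15, 47H05, 90C60.

*Key words and phrases.* Structured variational inequality, splitting method, one-sided Lipschitz condition, parallel complexity, lower bound.

## 1. Introduction

Let $\mathcal X_i\subset\mathbb R^{n_i}$ $(i=1,\dots,m)$ be nonempty closed convex sets. Put $\mathcal X=\prod_i\mathcal X_i$, $n=\sum_in_i$ and $A=(A_1,\dots,A_m)$. The *structured variational inequality* asks for $x^*\in\Omega$ with

$$\langle x-x^*,F(x^*)\rangle\ge0\quad\forall x\in\Omega,\tag{1.1}$$

where

$$F(x)=(f_1(x_1),\dots,f_m(x_m)),\qquad \Omega=\{x\in\mathcal X\mid Ax=b\}.$$

With a multiplier $\lambda$ for the linear constraint, accuracy is measured by the natural residual

$$E(x,\lambda)=\big(x-P_{\mathcal X}[x-F(x)+A^\top\lambda],\ Ax-b\big).$$

He and Xu [5] solve (1.1) by simultaneous projections onto the sets $\mathcal X_i$, followed by a correction. As in the earlier method of Solodov and Tseng [19], their step-size test [5, (3.3)] sees $f_i$ only through the inner product $\langle f_i(x)-f_i(y),x-y\rangle$. A constant step therefore passes the test whenever

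$$0\le\langle f_i(x)-f_i(y),x-y\rangle\le\ell\|x-y\|^2\qquad\forall x,y\in\mathbb R^{n_i}.\tag{1.2}$$

Their convergence proof, however, also uses a Lipschitz constant $L$ of the operators.

For gradients the best constants $\ell$ and $L$ coincide. For the asymmetric operators that distinguish variational inequalities from minimization, $L/\ell$ is unbounded, since adding a skew-symmetric matrix leaves (1.2) unchanged. The class also contains more than such perturbations of Lipschitz maps. If $J$ is a planar rotation through a right angle, then $f(x)=x/2+(\log\|x\|)Jx$ satisfies (1.2) with $\ell=1$ and is not Lipschitz near the origin.

This raises the question whether (1.1) can be solved at a speed governed by $\ell$ alone. The complexity results known to us do not answer it. Optimal first-order methods need a number of steps proportional to $L$ [2, 10, 21]. Generalized Lipschitz conditions still bound the whole difference $F(x)-F(y)$ [18]. Newton and quasi-Newton methods improve on first-order rates when the Jacobian is Lipschitz [1, 6, 14]. Cutting-plane methods depend only logarithmically on the size of $F$, but their bounds involve at least order $n$ consecutive evaluations [16].

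Throughout, we assume (1.2) with a known $\ell>0$. We rescale $F$ and $(A,b)$ so that

$$\ell=1,\qquad\|A\|\le1,$$

and $E$ refers to the rescaled problem. We assume that $E$ has a zero $(x^*,\lambda^*)$. Then $w^*=A^\top\lambda^*-F(x^*)$ is the multiplier of the constraint $x\in\mathcal X$. We are given a point $u^0$ and a bound

$$D\ge\|u^0-u^*\|,\qquad u^*=(x^*,w^*,\lambda^*).$$

The goal is $\|E\|\le\varepsilon$, where $\kappa:=D/\varepsilon\ge1$. A *round* is a batch of evaluations of the $f_i$ at points chosen before any value in the batch is seen. Arithmetic is exact. Our results are as follows.

1. A randomized splitting method reaches the goal in $O(\kappa\log(2n\kappa))$ expected rounds. The same bound holds for the projections onto each $\mathcal X_i$. The first round evaluates $f_i$ at $2n_i$ points, and each later round at one point (Theorem 4.3).
2. For large $n$ and $\kappa\le n^{1/15}$, this number of rounds is optimal up to a constant, even if $\exp(n^{1/5})$ evaluations per round are allowed (Theorem 5.1). Thus the factor $\log n$ belongs to the problem class.
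3. Randomization is essential. At $\kappa=4$, deterministic methods with polynomially many evaluations per round need $\Omega((n/\log n)^{1/3})$ rounds (Theorem 5.2). A deterministic version of our method uses $O(n^{1/3}\log^{2/3}n)$.

The method rests on a rigidity property: at a given scale, an operator satisfying (1.2) is within $O(\log n)$ of a skew-symmetric affine map. This is the infinitesimal analogue of a theorem on almost isometric maps, begun by John [7] and made sharp by Matoušková [12] and Kalton [9]. We show that the skew-symmetric matrix can be found from one central-difference Jacobian, taken with a *long* step in a random orthonormal basis.

Section 2 proves this estimate. Section 3 states the algorithm, and Section 4 analyzes it. Section 5 contains the lower bounds. Section 6 treats nonseparable operators and saddle point problems, and Section 7 concludes.

## 2. Preliminaries

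We write $\|\cdot\|_F$ for the Frobenius norm, $B(z,R)$ for a closed ball, and $N_{\mathcal X}$ for the normal cone operator. The letters $c,C$ denote positive absolute constants that may change from line to line.

We use the following standard facts for $d\ge3$; see [13] for concentration on spheres and on $SO(d)$.

- The unit sphere of $\mathbb R^d$ has a $\frac12$-net with at most $5^d$ points.
- If $e$ is uniform on this sphere, then $\Pr(|\langle e,x\rangle|>s\|x\|)\le2\exp(-ds^2/2)$. Every odd $\beta$-Lipschitz function $\psi$ satisfies $\mathbb E\psi(e)^2\le\beta^2/(d-1)$.
- If $U$ is uniform on $SO(d)$ and $Z$ is $\beta$-Lipschitz for $\|\cdot\|_F$, then $\Pr(Z(U)>\mathbb EZ+s\beta)\le\exp(-cds^2)$.

In the rest of this section, $f:\mathbb R^d\to\mathbb R^d$ satisfies (1.2) with $\ell=1$. For $h>0$ and $\|v\|\le1$, put

$$q_{z,h}(v)=\frac{f(z+hv)-f(z)}h.$$

**Lemma 2.1.** *Let $q=q_{z,h}$, and let $v,v',v_j$ lie in the unit ball. Then*

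$$|\langle q(v),v'\rangle+\langle q(v'),v\rangle|\le4.\tag{2.1}$$

*If $v=\sum_jc_jv_j$ is a finite sum, then*

$$\Big\|q(v)-\sum_jc_jq(v_j)\Big\|\le4\Big(1+\sum_j|c_j|\Big).\tag{2.2}$$

*Proof.* The expression in (2.1) equals

$$\langle q(v),v\rangle+\langle q(v'),v'\rangle-\langle q(v)-q(v'),v-v'\rangle,$$

which lies in $[-4,2]$ by (1.2). For (2.2), take the inner product with a unit vector $v'$ and apply (2.1) to each term. The terms containing $q(v')$ cancel. □

The next lemma says that one difference quotient in the direction $v$ predicts the $v$-component of $f$ on a whole ball.

**Lemma 2.2.** *Let $0<\tau\le\rho\le R$. For $x,y\in B(z,R)$ and $\|v\|=1$,*

$$|\langle f(x)-f(y),v\rangle+\langle q_{z,\rho}(v),x-y\rangle|\le C\log(2R/\tau)\max\{\|x-y\|,\tau\}.\tag{2.3}$$

*Proof.* If $h/2\le h'\le h$, then (2.2), applied to $v=(h/h')(h'v/h)$, gives

$$\|q_{y,h}(v)-q_{y,h'}(v)\|\le12.$$

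If $\|y-z\|\le h$ and $s=(y-z)/h$, then

$$q_{y,h}(v)-q_{z,h}(v)=2\big[q_{z,2h}(\tfrac{s+v}2)-q_{z,2h}(\tfrac s2)-q_{z,2h}(\tfrac v2)\big],$$

which has norm at most $24$ by (2.2).

Now let $h=\max\{\|x-y\|,\tau\}\le2R$. Pass from the pair $(y,h)$ to $(y,2R)$, then to $(z,2R)$, and finally to $(z,\rho)$, changing the scale by at most a factor two at a time. This gives

$$\|q_{y,h}(v)-q_{z,\rho}(v)\|\le C\log(2R/\tau).$$

Finally, (2.1) with $v'=(x-y)/h$ yields

$$|\langle f(x)-f(y),v\rangle+\langle q_{y,h}(v),x-y\rangle|\le4h.$$

The last two estimates imply (2.3). □

For $U\in SO(d)$ with columns $e_1,\dots,e_d$, define

$$M=\sum_{j=1}^d\frac{f(z+\rho e_j)-f(z-\rho e_j)}{2\rho}\,e_j^\top,\qquad S=\frac{M-M^\top}2.\tag{2.4}$$

**Lemma 2.3.** *Let $0<\tau\le\rho\le R$. There is a number $\mu(U)\le4\sqrt d$ such that, for all $x,y\in B(z,R)$,*

$$\|f(x)-f(y)-S(x-y)\|\le\big(C\log(2R/\tau)+2\mu(U)\big)\max\{\|x-y\|,\tau\}.\tag{2.5}$$

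*If $d\ge3$ and $U$ is uniform on $SO(d)$, then $\mu(U)\le C\log d$ with probability at least $1-e^{-d}$.*

*Proof.* Let $q=q_{z,\rho}$ and

$$\mu=\sup_{\|v\|=1}\|M^\top v+q(v)\|.$$

By (2.3), inequality (2.5) holds with $M$ in place of $S$ and $\mu$ in place of $2\mu$. Also $|\langle Mv,v\rangle|\le\mu+1$ for unit $v$, so $\|M-S\|\le\mu+1$. This proves (2.5).

Fix a unit vector $v$, and define an odd function on the sphere by

$$\psi(e)=\tfrac12\langle q(e)-q(-e),v\rangle+\langle q(v),e\rangle.$$

Then $\|M^\top v+q(v)\|^2=\sum_j\psi(e_j)^2$. Since $|\psi|\le4$ by (2.1), we get $\mu\le4\sqrt d$.

Now let $d\ge3$. Lemma 2.2, with $R=\rho$ and $\tau=\rho/\sqrt d$, gives

$$|\psi(e)-\psi(e')|\le\beta(\|e-e'\|+d^{-1/2}),\qquad\beta=C\log d.$$

Let $\tilde\psi$ be the odd part of $e\mapsto\inf_{e'}\{\psi(e')+\beta\|e-e'\|\}$. It is $\beta$-Lipschitz and differs from $\psi$ by at most $\beta/\sqrt d$. The function

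$$Z(U)=\Big(\sum_j\tilde\psi(e_j)^2\Big)^{1/2}$$

is $\beta$-Lipschitz on $SO(d)$, and $\mathbb EZ^2\le d\beta^2/(d-1)$. Hence, for a sufficiently large $C$,

$$\|M^\top v+q(v)\|\le Z(U)+\beta\le C\beta$$

with probability at least $1-(5e)^{-d}$.

With probability at least $1-e^{-d}$, this holds at all points $v_j$ of a $\frac12$-net. The convex hull of the net contains $B(0,\frac12)$. So every unit vector has the form $\sum_jc_jv_j$ with $c_j\ge0$ and $\sum_jc_j=2$. By (2.2), $\mu\le2C\beta+12$. □

## 3. The algorithm

For $u=(x,w,\lambda)$, put

$$\Phi(u)=(F(x)+w-A^\top\lambda,\ -x,\ Ax-b),\qquad\mathcal B(u)=\{0\}\times N_{\mathcal X}^{-1}(w)\times\{0\}.$$

The operator $\mathcal T=\Phi+\mathcal B$ is monotone, and $0\in\mathcal T(u^*)$.

The method maintains skew-symmetric matrices $S_i$. In terms of the current matrices, set

$$\Sigma u=(S_1x_1,\dots,S_mx_m,0,0),\qquad G=\Phi-\Sigma.$$

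With absolute constants $C_0,C_1$ fixed in Section 4, the parameters are

$$H=C_0n\kappa,\qquad\tau=H^{-3}D,\qquad\Lambda_0=C_1\log H,$$

$$\Lambda\in[4\Lambda_0,H],\qquad\eta=\frac1{4\Lambda},\qquad N=\lceil48\Lambda\kappa\rceil.$$

(**Initialization**). Choose $U_i\in SO(n_i)$. In one round, compute each $S_i$ from (2.4) with $f=f_i$, $z=x_i^0$ and $\rho=D$. Set $k=0$ and $v^0=0$.

(**Prediction step**). With $\theta=k/(k+1)$, form

$$p=\theta u^k+(1-\theta)u^0,\qquad y=p-\theta\eta v^k.$$

Write $p=(p^x,p^w,p^\lambda)$ and $y=(y^x,y^w,y^\lambda)$. Compute $\tilde u=(\tilde x,\tilde w,\tilde\lambda)$, simultaneously for all $i$, by

$$\begin{aligned}
\tilde x_i&=(I+\eta S_i)^{-1}\big[p_i^x-\eta\big(f_i(y_i^x)-S_iy_i^x+y_i^w-A_i^\top y^\lambda\big)\big],\\
\tilde w_i&=p_i^w+\eta y_i^x-\eta P_{\mathcal X_i}\big[y_i^x+p_i^w/\eta\big],\\
\tilde\lambda&=p^\lambda-\eta(Ay^x-b).
\end{aligned}\tag{3.1}$$

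(**Correction step**). Put $s_i=\tilde x_i-y_i^x$ and $g_i=f_i(\tilde x_i)-f_i(y_i^x)-S_is_i$. Test whether

$$\|g_i\|\le\Lambda\max\{\|s_i\|,\tau\}.\tag{3.2}$$

If some block fails, *reject* the predictor. In each failing block, replace $S_i$ by

$$S_i+\frac{g_is_i^\top-s_ig_i^\top}{\|s_i\|^2},\tag{3.3}$$

and repeat the prediction with the same $k$. If all blocks pass, set

$$u^{k+1}=\tilde u,\qquad v^{k+1}=\frac{p-\tilde u}\eta+G(\tilde u)-G(y),\tag{3.4}$$

and increase $k$. Stop when $k=N$.

**Remark 3.1.** The matrix $I+\eta S_i$ is invertible because $S_i$ is skew-symmetric. A failing block has $g_i\ne0$, hence $s_i\ne0$. Formula (3.1) is equivalent to

$$\tilde u=(I+\eta(\Sigma+\mathcal B))^{-1}(p-\eta G(y)).\tag{3.5}$$

Consequently $v^k\in\mathcal T(u^k)$ for $k\ge1$, whichever matrices were used.

**Remark 3.2.** For fixed $S_i$, the iteration is the anchored extragradient scheme of [2, 10, 21], with a splitting of Tseng's type [20]. We reuse its potential function below. Formula (3.3) is a least-change secant update [3], and learning a matrix from rejected steps also appears in [6]. What is new here is the initialization and the guarantee under (1.2) alone.

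## 4. Convergence analysis

Let $R=H^2D$. Call a skew-symmetric matrix $S$ *good for block $i$* if

$$\|f_i(x)-f_i(y)-S(x-y)\|\le\Lambda_0\max\{\|x-y\|,\tau\}\qquad\forall x,y\in B(x_i^0,R).\tag{4.1}$$

Since $R/\tau=H^5$, Lemma 2.3 provides an absolute $C_1\ge1$ with the following two properties whenever $H\ge3$.

- If $n_i\le3\log H$, the initial matrix is good for every $U_i$.
- If $n_i>3\log H$ and $U_i$ is uniform, it is good with probability at least $1-H^{-3}$.

In particular, every block has a good matrix $S_i^*$. We fix $C_0\ge600$ so large that $4C_1\log H\le H$ for all $H\ge C_0$.

**Lemma 4.1.** *Every accepted iterate satisfies*

$$\|v^k\|\le\frac{8\Lambda D}k+\frac\varepsilon6\qquad(1\le k\le N).\tag{4.2}$$

*In every prediction step, $p$ and $y$ lie in $B(u^0,7ND)$.*

*Proof.* Put $\varepsilon_0=\Lambda\sqrt m\,\tau$. From $N\le49H\kappa$ we get $2Nm\le H^2$. Hence

$$\sqrt{2N}\,\varepsilon_0\le H^2\tau\le\varepsilon/6.$$

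Consider an accepted step, and let $\hat v=(p-u^{k+1})/\eta$. Then $u^{k+1}-y=\eta(\theta v^k-\hat v)$. The linear map $u\mapsto(w-A^\top\lambda,-x,Ax)$ has norm at most $\sqrt2$, and $\eta(\Lambda+\sqrt2)\le\frac12$. So (3.2) and (3.4) give

$$\|v^{k+1}-\hat v\|\le\tfrac12\|\theta v^k-\hat v\|+\varepsilon_0.\tag{4.3}$$

Define

$$V_k=\tfrac12\eta k^2\|v^k\|^2+k\langle v^k,u^k-u^0\rangle.$$

The definition of $p$ yields

$$\begin{aligned}
(k+1)(u^{k+1}-u^k)&=u^0-u^k-(k+1)\eta\hat v,\\
k(u^{k+1}-u^k)&=u^0-u^{k+1}-(k+1)\eta\hat v.
\end{aligned}$$

Insert these identities into $k(k+1)\langle v^{k+1}-v^k,u^{k+1}-u^k\rangle\ge0$. This inequality is trivial for $k=0$ and follows from monotonicity otherwise. With (4.3), we obtain

$$V_{k+1}-V_k\le\tfrac12\eta(k+1)^2\big(\|v^{k+1}-\hat v\|^2-\|\theta v^k-\hat v\|^2\big)\le\eta(k+1)^2\varepsilon_0^2.$$

Thus $V_k\le\eta k^3\varepsilon_0^2$. Monotonicity at $u^*$ gives $\langle v^k,u^k-u^0\rangle\ge-D\|v^k\|$. Therefore

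$$\|v^k\|\le\frac{2D}{\eta k}+\sqrt{2k}\,\varepsilon_0,$$

which proves (4.2).

In particular, $\|v^k\|\le9\Lambda D$. By (4.3),

$$\|\hat v\|\le2\|v^{k+1}\|+\|v^k\|+2\varepsilon_0\le28\Lambda D.$$

Since $u^{k+1}-u^0=\theta(u^k-u^0)-\eta\hat v$, induction gives $\|u^k-u^0\|\le7kD$. The assertion about $p$ and $y$ follows from $k\le N-1$ and $\eta\|v^k\|\le9D/4$. □

**Lemma 4.2.** *Every predictor lies in $B(u^0,R)$, and there are at most $n\Lambda_0^2/\Lambda^2$ rejections. If all initial matrices are good, there are none.*

*Proof.* By (4.1), the matrix $M$ in (2.4) satisfies $\|(M-S_i^*)e_j\|\le\Lambda_0$ for each $j$. Taking the skew-symmetric part does not increase the Frobenius distance to $S_i^*$. So initially

$$\Delta:=\sum_i\|S_i-S_i^*\|_F^2\le n\Lambda_0^2.\tag{4.4}$$

We argue by induction over the prediction steps.

Suppose that (4.4) holds before a prediction. The resolvent in (3.5) is nonexpansive and maps $u^*-\eta G(u^*)$ to $u^*$. By Lemma 4.1, $p$ and $y$ are within $8ND$ of $u^*$, and $y\in B(u^0,R)$. Hence (4.1) and (4.4) give

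$$\begin{aligned}
\|\tilde u-u^*\|&\le\|p-u^*\|+\eta\|G(y)-G(u^*)\|\\
&\le8ND\big(1+\eta(\Lambda_0+\sqrt n\Lambda_0+\sqrt2)\big)+\eta\Lambda_0\sqrt m\,\tau\\
&\le11\sqrt n\,ND.
\end{aligned}$$

Thus $\|\tilde u-u^0\|\le12\sqrt n\,ND\le R$.

Suppose now that block $i$ fails the test. Put

$$Y=S_i^*-S_i,\qquad e=\frac{s_i}{\|s_i\|},\qquad a=\frac{(I-ee^\top)g_i}{\|s_i\|},\qquad h=\frac{\max\{\|s_i\|,\tau\}}{\|s_i\|}\ge1.$$

Since $Ye\perp e$, inequality (4.1) and the failure of (3.2) imply

$$\|Ye-a\|\le\Lambda_0h,\qquad\|Ye\|\ge(\Lambda-\Lambda_0)h.$$

The update (3.3) replaces $Y$ by $Y-ae^\top+ea^\top$. It lowers $\|Y\|_F^2$ by

$$2\|Ye\|^2-2\|Ye-a\|^2\ge2\Lambda(\Lambda-2\Lambda_0)\ge\Lambda^2.$$

So (4.4) persists, and each rejection lowers $\Delta$ by at least $\Lambda^2$. If the initial matrices are good, (4.1) implies (3.2) at every step. □

**Theorem 4.3.** *Under the assumptions of Section 1, the algorithm stops for every choice of the $U_i$, and its output satisfies $\|E(x^N,\lambda^N)\|\le\varepsilon$.*

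*(a) If the $U_i$ are uniformly random and $\Lambda=4\Lambda_0$, the number of rounds is*

$$O\big(\kappa\log(2n\kappa)\big),$$

*both in expectation and with probability at least $1-n^{-2}$.*

*(b) If $U_i=I$ and $\Lambda=\max\{4\Lambda_0,(n\Lambda_0^2/\kappa)^{1/3}\}$, the number of rounds is*

$$O\Big(\kappa\log(2n\kappa)+n^{1/3}\big(\kappa\log(2n\kappa)\big)^{2/3}\Big).$$

*The same bounds hold for the number of projections and linear solves in each block, and for the number of products with $A$ and $A^\top$.*

*Proof.* Termination follows from Lemma 4.2. By (4.2), $\|v^N\|\le\varepsilon/3$.

Write $u^N=(x,w,\lambda)$ and $v^N=(v_1,v_2,v_3)$. The inclusion $v^N\in\mathcal T(u^N)$ means

$$v_1=F(x)+w-A^\top\lambda,\qquad x+v_2=P_{\mathcal X}[x+v_2+w],\qquad v_3=Ax-b.$$

Since $P_{\mathcal X}$ is nonexpansive,

$$\|x-P_{\mathcal X}[x+w-v_1]\|\le\|v_1\|+2\|v_2\|.$$

Hence $\|E(x,\lambda)\|\le\sqrt5\,\|v^N\|\le\varepsilon$.

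Each prediction and its test use at most two rounds, one projection per block, and one linear solve per block. There are at most $N+n\Lambda_0^2/\Lambda^2$ predictions, which gives (b).

In case (a), all initial matrices are good with probability at least $1-mH^{-3}\ge1-n^{-2}$. There are then exactly $N$ predictions. Otherwise there are at most $N+n/16$. This proves (a). □

**Remark 4.4.** The multiplier $w^*$ can be removed from $D$ if only evaluations are counted. Take $u=(x,\lambda)$, $\Phi(u)=(F(x)-A^\top\lambda,Ax-b)$ and $\mathcal B(u)=N_{\mathcal X}(x)\times\{0\}$, and define the predictor by (3.5). The proofs are unchanged, except that now $\|E\|\le\|v^N\|$. Each block then solves an affine variational inequality with known data, in place of one projection and one linear system.

## 5. Lower bounds

The lower bounds already hold for $m=1$, $\mathcal X=\mathbb R^n$, $A=0$, $b=0$ and $u^0=0$. In this case $\|E\|=\|F(x)\|$. Let $\mathcal F(n,D)$ be the class of continuous operators on $\mathbb R^n$ that satisfy (1.2) with $\ell=1$ and have a zero in $B(0,D)$. A method may do arbitrary computations between rounds. Its output is denoted by $\hat x$.

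For even $K$, define the skew-symmetric matrix $J_K$ by

$$(J_K\xi)_j=\xi_{j+1}-\xi_{j-1},\qquad\xi_0=\xi_{K+1}=0.$$

Telescoping gives

$$\xi_{2i}=\sum_{j<2i,\ j\text{ odd}}(J_K\xi)_j,\qquad\xi_{2i-1}=-\sum_{j\ge2i,\ j\text{ even}}(J_K\xi)_j.\tag{5.1}$$

So $J_K^{-1}$ has norm at most $K/2$ for the maximum norm, and by skew-symmetry also for the Euclidean norm. The vector $\xi^\circ=(0,1,\dots,0,1)$ satisfies $J_K\xi^\circ=(1,0,\dots,0)$.

### 5.1. Randomized methods

We hide a chain in random directions, following [4, 15]. A cutoff at large distances, combined with a convex penalty, is also used in [22]. Our additional ingredient is a logarithmic spiral, as in John's work [7]. It switches on a link of strength $\log n$ while keeping the one-sided constant bounded.

**Theorem 5.1.** *Let $n$ be sufficiently large, $L\ge1$ and $T\le n^{1/14}$. Consider a randomized method with $T$ rounds, each of at most $\exp(n^{1/5})$ evaluations. There is an $L$-Lipschitz operator $F\in\mathcal F(n,D)$ for which, with probability at least $3/4$,*

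$$\|F(\hat x)\|\ge c\,\frac{\min\{L,\log n\}\,D}{T+1}.$$

*Proof.* By scaling, assume $D=1$. Let $K\in\{T+1,T+2\}$ be even, and put

$$\delta=n^{-1/8},\qquad\sigma=\min\{L,\log(1/\delta)\},\qquad a=\frac1{2\sqrt K}.$$

For large $n$ we have $\sigma\ge1$ and $K^{3/2}\delta\le1/16$.

*Construction.* Let $\chi(t)$ equal $0$ for $t\le\delta^2$ and $1$ for $t\ge\delta$. Let $\psi(t)$ equal $1$ for $t\le2$ and $0$ for $t\ge2/\delta$. On the remaining intervals, interpolate both functions linearly in $\log t$.

With $h(t)=\min\{(t-\delta^2/2)_+,\delta\}$, define a planar field by $W(0)=0$ and

$$W(\zeta)=\sigma\chi(\|\zeta\|)J_2\zeta+h(\|\zeta\|)\frac\zeta{\|\zeta\|}.$$

The symmetric part of the Jacobian of the first term vanishes outside the annulus $\delta^2<\|\zeta\|<\delta$. Inside the annulus its norm is at most $\frac12$. The Jacobian of the second term is symmetric, with eigenvalues $h'(t)$ and $h(t)/t$ at $t=\|\zeta\|$. These lie in $[0,1]$ and are at least $\frac12$ on the annulus.

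Therefore $W$ is monotone, has one-sided constant $\frac32$, and is $(\sigma+2)$-Lipschitz. Moreover,

$$\|W(\zeta)\|\le2\sigma\|\zeta\|,\qquad\|W(\zeta)-\sigma J_2\zeta\|\le2\sigma\delta,$$

and $W$ vanishes on $B(0,\delta^2/2)$.

Let $\Pi_j\xi=(\xi_j,\xi_{j+1})$ and

$$\Gamma(\xi)=\sum_{j=1}^{K-1}\Pi_j^\top W(\Pi_j\xi).$$

We call the $j$-th summand *link $j$*. The field $\Gamma$ is monotone, has one-sided constant $3$, and is $2(\sigma+2)$-Lipschitz. It satisfies

$$\|\Gamma(\xi)\|\le4\sigma\|\xi\|,\qquad\|\Gamma(\xi)-\sigma J_K\xi\|_\infty\le4\sigma\delta.\tag{5.2}$$

For a matrix $U$ with orthonormal columns $e_1,\dots,e_K\in\mathbb R^n$, put

$$F_\circ(x)=\psi(\|x\|)\,U\Gamma(U^\top x)-\sigma ae_1,\qquad r(x)=x-P_{B(0,1)}[x],\qquad F=F_\circ+16r.$$

Differentiating $\psi$ contributes a matrix of norm at most $4$, and only where $\|x\|\ge2$. There the Jacobian of $r$ is at least $\frac12I$. Hence $F_\circ+8r$ is monotone, and so is $F$. The one-sided constant of $F$ is at most $23$, and its Lipschitz constant is at most $26\sigma$.

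*A zero of $F$.* By (5.2) and Brouwer's theorem, the map

$$\xi\mapsto a\xi^\circ-\sigma^{-1}J_K^{-1}\big(\Gamma(\xi)-\sigma J_K\xi\big)$$

has a fixed point $\xi^*$. It satisfies

$$\|\xi^*\|\le a\sqrt{K/2}+2K^{3/2}\delta<\tfrac12.$$

Thus $x^*=U\xi^*$ is a zero of $F$. So $F/26$ belongs to $\mathcal F(n,1)$ and is $L$-Lipschitz.

*The residual.* Monotonicity of $F_\circ+8r$ gives $\langle F(x),x-x^*\rangle\ge8\langle r(x),x-x^*\rangle$. For $\|x\|\ge1$,

$$\langle r(x),x-x^*\rangle\ge\|r(x)\|(\|x\|-\tfrac12)\ge\tfrac13\|r(x)\|\,\|x-x^*\|.$$

Hence $8\|r(x)\|\le3\|F(x)\|$, and so $\|F_\circ(x)\|\le7\|F(x)\|$, for all $x$.

Suppose that

$$\|x\|>2/\delta\quad\text{or}\quad|\langle e_K,x\rangle|\le\delta.\tag{5.3}$$

Then (5.1) and (5.2) give

$$\Big|\sum_{j\text{ odd}}\langle F_\circ(x),e_j\rangle\Big|\ge\sigma(a-\delta-2K\delta)\ge\frac{\sigma a}2.$$

Consequently $\|F(x)\|\ge\sigma/(28K)$.

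*The queries.* Choose $U$ uniformly at random and fix the random seed of the method. Pad the method to $K-1$ rounds, and regard its output as a query in round $K$.

Let $F_t$ be obtained from $F$ by deleting all links $j\ge t$. It depends only on $e_1,\dots,e_t$. Consider the simulated run in which round $t$ is answered by $F_t$. Its queries in round $t$ depend only on $e_1,\dots,e_{t-1}$. For such a query with $\|x\|\le2/\delta$, and for $j\ge t$,

$$\Pr\big(|\langle e_j,x\rangle|>\delta^2/4\big)\le2\exp(-n^{1/4}/256).$$

There are at most $K^2\exp(n^{1/5})$ such events. For large $n$, none occurs with probability at least $3/4$.

In that case $F=F_t$ at every query of round $t$: either the deleted links vanish, or $\psi=0$. The simulated and true runs therefore coincide, and $\hat x$ satisfies (5.3). Averaging over the seed and then fixing $U$ proves the theorem for the operator $F/26$. □

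For large $n$ and $\kappa\le n^{1/15}$, Theorem 5.1 with $L=\log n$ shows that $\Omega(\kappa\log n)$ rounds are necessary. By Markov's inequality, this also applies to the expected number of rounds of a method that is always correct. So Theorem 4.3(a) is optimal in this range.

If a Lipschitz bound $L\ge1$ is also given, one may use the better of our method and the $O(L\kappa)$ method of [10]. In the same range, the optimal number of rounds on $\mathcal F(n,D)$ is then of order $\kappa\min\{L,\log n\}$, up to an additive constant.

### 5.2. Deterministic methods

Against a deterministic method, each hidden direction can be chosen after the queries. We combine this with Lipschitz extension from a finite set, in the spirit of Johnson and Lindenstrauss [8].

**Theorem 5.2.** *Let $Q\ge n\ge2$. Consider a deterministic method with $T$ rounds, each of at most $Q$ evaluations. If*

$$T+2\le c\,(n/\log Q)^{1/3},$$

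*then there is $F\in\mathcal F(n,D)$ with $\|F(\hat x)\|\ge D/3$.*

*Proof.* Choose $K$ and pad the method as before. Put

$$\sigma=5K,\qquad a=D/\sqrt{2K},\qquad\gamma=5\sqrt{(\log Q)/n}.$$

For small $c$, we have $K\le n/2$ and $2\sigma\gamma\sqrt K\le1$.

Let $\mathcal P_t$ consist of the origin and all queries of rounds $1,\dots,t$, so that $|\mathcal P_t|\le Q^2$. Once the queries of round $t$ are known, choose a unit vector $e_t$ orthogonal to $e_1,\dots,e_{t-1}$ such that

$$|\langle e_t,x-y\rangle|\le\gamma\|x-y\|\qquad\forall x,y\in\mathcal P_t.$$

Such a vector exists, because a uniformly random choice fails with probability at most $Q^4\exp(-n\gamma^2/4)<1$.

The function

$$g_t(x)=\min_{y\in\mathcal P_t}\{\langle e_t,y\rangle+\gamma\|x-y\|\}$$

is $\gamma$-Lipschitz, and $\zeta_t(x)=\langle e_t,x\rangle-g_t(x)$ vanishes on $\mathcal P_t$. Set $g_t=\zeta_t=0$ for $t\in\{0,K+1\}$, and define

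$$F(x)=2x+\sigma\sum_{j=1}^K\big(\zeta_{j+1}(x)-\zeta_{j-1}(x)\big)e_j-\sigma ae_1.\tag{5.4}$$

At a point of $\mathcal P_t$, all $\zeta_j$ with $j\ge t$ vanish. The value (5.4) there involves only objects already chosen. Hence round $t$ can be answered consistently with every later choice.

With $U=(e_1,\dots,e_K)$, we have

$$F(x)=2x+\sigma UJ_KU^\top x-g(x)-\sigma ae_1,\qquad g=\sigma\sum_j(g_{j+1}-g_{j-1})e_j.$$

The map $g$ is $1$-Lipschitz, and $g(0)=0$. Thus

$$\|x-y\|^2\le\langle F(x)-F(y),x-y\rangle\le3\|x-y\|^2.$$

So $F$ has a unique zero $x^*$, and $x^*=U\xi^*$ for some $\xi^*$ by (5.4). The equation $F(x^*)=0$ gives

$$\|\xi^*\|\le a\sqrt{K/2}+\frac{3K}{2\sigma}\|\xi^*\|,$$

whence $\|x^*\|\le D$. Therefore $F/3\in\mathcal F(n,D)$.

The output belongs to $\mathcal P_K$, so $\zeta_K(\hat x)=0$. Summing the components of (5.4) along $e_j$ for odd $j$ yields

$$\|F(\hat x)\|+2\|\hat x\|\ge\frac{\sigma a}{\sqrt{K/2}}=5D.$$

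Strong monotonicity gives $\|\hat x\|\le D+\|F(\hat x)\|$. Hence $\|F(\hat x)\|\ge D$, and $F/3$ is the required operator. □

### 5.3. The total number of evaluations

The large first round cannot be avoided in a method that uses few rounds.

**Proposition 5.3.** *Let $n$ be even and $\varepsilon>0$. For every randomized method with at most $q\le n/2-2$ evaluations in total, there is an affine $F\in\mathcal F(n,D)$ such that $\|F(\hat x)\|>\varepsilon$ with probability at least $3/4$.*

*Proof.* Let $S$ be skew-symmetric, with independent standard Gaussian entries above the diagonal. It is almost surely invertible. Fix $a\in\mathbb R^n\setminus\{0\}$ so small that $\|S^{-1}a\|\le D$ with probability at least $0.9$. Put $F(x)=t(Sx-a)$, with $t>0$ chosen below.

Regard the output as query $q+1$. Let $V_0\subset V_1\subset\cdots$ be subspaces, chosen along the run, such that $V_j$ has dimension $j$ and contains the first $j$ queries. Reveal $S$ on $V_j$ after query $j$. By rotation invariance, the compression of $S$ to $V_j^\perp$ is conditionally a standard Gaussian skew-symmetric matrix.

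For $j\le q$, take a unit vector $v\in V_{j+1}\cap V_j^\perp$. Since $2j+2<n$, there is a unit vector $e$ orthogonal to $V_{j+1}+SV_j+\mathbb Ra$. Then $\gamma_j=\langle e,Sv\rangle$ is standard Gaussian. Computing in two ways the area spanned by $a$ and $Sv$ modulo $SV_j$, we get

$$\operatorname{dist}(a,SV_{j+1})=\operatorname{dist}(a,SV_j)\,\frac{\operatorname{dist}(Sv,SV_j+\mathbb Ra)}{\operatorname{dist}(Sv,SV_j)}\ge\operatorname{dist}(a,SV_j)\,\frac{|\gamma_j|}{\|S\|}.$$

Hence

$$\|F(\hat x)\|\ge t\|a\|\prod_{j=0}^q\frac{|\gamma_j|}{\|S\|}.$$

With probability at least $0.9$, the product exceeds a positive number that depends only on $n$. For large $t$, therefore, the instance is admissible and the method fails with joint probability at least $0.8$. Averaging gives a fixed admissible instance. □

Thus, for one block of large even dimension and $\kappa\le n^{1/15}$, the method of Theorem 4.3(a) is optimal in two respects at once. It uses $O(\kappa\log n)$ rounds and $O(n)$ evaluations in expectation.

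## 6. Applications

### 6.1. Nonseparable operators

Suppose now that each component $F_i$ may depend on all blocks, as in a monotone game. It suffices to control the dependence of $F_i$ on its own block.

**Proposition 6.1.** *Let $F=(F_1,\dots,F_m)$ be continuous and monotone on $\mathbb R^n$. Suppose that*

$$\langle F_i(x)-F_i(y),x_i-y_i\rangle\le\ell_i\|x_i-y_i\|^2$$

*whenever $x$ and $y$ differ only in block $i$. Then $F$ satisfies (1.2) on $\mathbb R^n$ with $\ell=\sum_i\ell_i$.*

*Proof.* Mollification preserves the hypotheses, and the conclusion passes to pointwise limits. So we may assume that $F$ is smooth. By monotonicity, $h\mapsto\langle h,F'(x)h\rangle^{1/2}$ is a seminorm. Its triangle inequality gives

$$\langle h,F'(x)h\rangle^{1/2}\le\sum_i\sqrt{\ell_i}\,\|h_i\|\le\sqrt\ell\,\|h\|.$$

Integration along segments completes the proof. □

Theorem 4.3 therefore applies with $F$ treated as a single block. The projection onto $\mathcal X$ still splits, while the linear system has order $n$. No bound on the interactions between different blocks is needed.

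### 6.2. Saddle point problems

Let $\varphi(x,y)$ be a continuously differentiable convex–concave function on a Euclidean space of total dimension $n$. Suppose that $\nabla_x\varphi(\cdot,y)$ is $L_x$-Lipschitz for every $y$, and that $\nabla_y\varphi(x,\cdot)$ is $L_y$-Lipschitz for every $x$, where $L_x+L_y>0$. The usual complexity bounds also contain a constant $L_{xy}$ for the mixed dependence; see [11, 17].

**Corollary 6.2.** *Suppose that $L_x$, $L_y$ and $D$ are known, and that $\varphi$ has a saddle point within distance $D$ of the starting point. Put $\kappa=\max\{1,(L_x+L_y)D/\varepsilon\}$. A point with $\|\nabla\varphi\|\le\varepsilon$ can be found with one round of $2n$ gradient evaluations, followed by $O(\kappa\log(2n\kappa))$ gradient evaluations in expectation.*

*Proof.* Apply Proposition 6.1 and Theorem 4.3(a) to $F=(\nabla_x\varphi,-\nabla_y\varphi)/(L_x+L_y)$, without constraints and with zero initial multipliers. □

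This bound does not involve $L_{xy}$, although the coupling is unknown and may be nonlinear. It is consistent with the lower bounds of [17], where the dimension exceeds the number of evaluations.

## 7. Conclusions

For operators that are monotone on the whole space, the one-sided constant in the step-size test of [5] is enough to control the number of evaluation rounds. One randomized round replaces the Lipschitz constant by $O(\ell\log(2n\kappa))$. In high dimension, and with polynomially many evaluations per round, the logarithm is necessary and deterministic methods need a power of $n$ rounds.

The price is the storage and factorization of one $n_i\times n_i$ matrix per block. There is no gain for gradient operators, whose two constants coincide. We have not determined the dependence on $\kappa$ for deterministic methods, nor treated operators that satisfy (1.2) only on the sets $\mathcal X_i$.
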